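# Global Convergence of the Unified Bellman Operator for Safety-Critical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a safety-critical domain must find the best policy that never fails, usually without a safe policy to start from. Rao et al. (2026) proposed learning a joint value function that is truncated by a safety critic of its own greedy policy. Their convergence theorem is local: it assumes that the iterates end up where the greedy policy is already safe. It also assumes bounded iterates and a sign condition on the limiting critic. We remove these three assumptions. Above an explicit margin scale, the same tabular recursion almost surely yields an exactly safe and optimal controller after finitely many updates, from *any* initialization.

We prove this in three regimes. The first covers synchronous two-timescale learning with monotone step sizes, under a condition on failure states that can always be arranged without changing the optimal safe policy. The second covers arbitrary asynchronous, one-sample updates when the safety critic is no faster than the joint critic. The third covers deterministic dynamics with any schedule and any step-size ratio. The ratio in the second regime is sharp: for every larger ratio, a four-state problem can make the controller unsafe infinitely often.

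## 1 Introduction

A safety guarantee for a learning algorithm is most useful when the algorithm does not have to start out safe. Constrained Markov decision processes bound an expected cost (Altman, 1999). Reachability methods ask for more, namely that the state stay in the *viability kernel*, and the discounted safety equation of Fisac et al. (2019) makes this requirement accessible to temporal-difference learning.

Existing global guarantees largely avoid feedback from the task policy to the safety signal. Castellano et al. (2021) learn a barrier function that does not depend on the reward. Li et al. (2023) run policy iteration in deterministic games with a separate safety policy. Massiani et al. (2023) show that a fixed, finite failure penalty gives safe and optimal controllers in deterministic systems.

Rao et al. (2026) instead use a single policy. A critic $Y$ evaluates the safety of the policy that is greedy for a joint value $Q$, and $Y$ in turn caps the update of $Q$. Their main result (Theorem 4) shows that $Q_n$ approaches the optimal safety-constrained value under synchronous two-timescale updates with unbiased targets. It rests on three further hypotheses:

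1. the iterates are bounded;
2. the limiting critics are negative on actions that leave the kernel (*negative certification*);
3. all limit points of $Q_n$ lie in a neighborhood in which every greedy controller is safe.

The second can fail in a four-state problem (Section 6). The third assumes that learning eventually becomes safe.

Eventual safety is not automatic for schemes of this kind. Constraining a policy by its own failure probability can cause oscillation (Lee et al., 2022). So can interleaving greedy improvement with asynchronous evaluation (Williams and Baird, 1993; Chen, 2026; Oliviers and Vinnicombe, 2026). Bertsekas and Yu (2012) stabilize asynchronous policy iteration by taking a minimum with a second table, but their coupled map is a contraction, while the present one is discontinuous. We know of no earlier global result for this recursion. Our contributions are:

**Global Safety and Optimality:** We prove convergence from every initialization, without the three hypotheses above, in three regimes (Theorem 1). Two of them allow ordinary one-sample targets and any schedule that meets the Robbins–Monro conditions.

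**No Tuning of the Margin Scale:** With synchronous polynomial step sizes, the scale $K_n=\log(n+3)$ replaces the problem-dependent thresholds (Corollary 1).

**A Sharp Step-Size Ratio:** Asynchronous convergence holds when the safety critic's step is at most the joint critic's step. It can fail for every larger ratio, including full timescale separation (Theorem 2).

## 2 Preliminaries

This section fixes notation and recalls the recursion of Rao et al. (2026).

### 2.1 Definitions and Notations

The state, action and disturbance spaces are finite. A *triple* is $x=(s,a,d)$, and $s$ always denotes the state of $x$. The transition kernel is $P(\cdot|x)$, the discount is $\gamma\in(0,1)$, and the reward satisfies $0\le r(x)\le R$. Put $\overline V:=R/(1-\gamma)$. A margin $g$ defines the failure set $\mathcal F:=\{g<0\}$, and $g^-:=\max\{-g,0\}$. Unmarked norms are supremum norms.

The viability kernel $\Omega$, assumed nonempty, is the largest subset of $\mathcal F^c$ in which every state has an action that keeps the next state in the subset almost surely, for every disturbance. Such actions are *kernel-preserving* and form the set $\mathcal A^\Omega(s)$. A controller is *safe* if it uses only these actions on $\Omega$. Let
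$$\mathcal I:=\{(s,a,d):s\in\Omega,\ a\in\mathcal A^\Omega(s)\},\qquad \delta:=\min_{s\in\Omega}g(s).$$
The optimal safety-constrained value $Q^*_\Omega$ is the fixed point of the $\gamma$-contraction
$$\mathcal T_\Omega[q](x):=r(x)+\gamma\sum_{s'}P(s'|x)\max_{a'\in\mathcal A^\Omega(s')}\min_{d'}q(s',a',d'),\qquad x\in\mathcal I.$$
A safe controller is *optimal* if it is maximin-greedy for $Q^*_\Omega$.

### 2.2 The Coupled Recursion

For a margin scale $K>0$, put $h:=Kg$ and $m(x):=\min\{r(x),h(s)\}$. The safety and joint backups are
$$\mathsf s(x,w):=(1-\gamma)h(s)+\gamma\min\{h(s),w\},$$
$$\mathsf t(x,u,y):=(1-\gamma)m(x)+\gamma\min\{r(x)+u,\ y\}.$$
Let $x_n(s)=(s,\mu_n(s),\nu_n(s))$ be a maximin-greedy triple for $Q_n$, with ties broken by any history-dependent rule. Write
$$V_n(s):=Q_n(x_n(s))=\max_a\min_dQ_n(s,a,d),\qquad P_nu(x):=\sum_{s'}P(s'|x)\,u(x_n(s')).$$
From arbitrary tables $(Y_0,Q_0)$, the updates are
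$$\begin{aligned}Y_{n+1}(x)&=Y_n(x)+\beta_n(x)\big[S_n(x)-Y_n(x)+\xi^\phi_{n+1}(x)\big],\\ Q_{n+1}(x)&=Q_n(x)+\alpha_n(x)\big[T_n(x)-Q_n(x)+\xi_{n+1}(x)\big].\end{aligned}\tag{1}$$

We consider two kinds of targets. *Bellman targets* are those of Rao et al.:
$$S_n(x)=\mathsf s\big(x,P_nY_n(x)\big),\qquad T_n(x)=\mathsf t\big(x,P_nQ_n(x),Y_n(x)\big).$$
With *one-sample targets*, the learner draws $s'\sim P(\cdot|x)$ and uses $\mathsf s(x,Y_n(x_n(s')))$ and $\mathsf t(x,V_n(s'),Y_n(x))$. Then $S_n,T_n$ denote their conditional means. These are generally biased for the Bellman targets, because the expectation now lies outside the minimum.

Let $\mathcal H_n$ be the history at time $n$, including the choice of triples to update. The following assumptions are in force throughout.

**Assumption 1 (Step sizes).** The steps $\alpha_n(x),\beta_n(x)\in[0,1]$ are $\mathcal H_n$-measurable. Almost surely, for every $x$, both sequences are nonsummable and square-summable.

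**Assumption 2 (Noise).** Almost surely $(\xi^\phi_{n+1},\xi_{n+1})=M_{n+1}+o(1)$, where $\mathbb E[M_{n+1}|\mathcal H_n]=0$ and $\sup_n\mathbb E[\|M_{n+1}\|^2|\mathcal H_n]<\infty$.

A zero step means that the triple is not updated, so asynchronous and single-trajectory learning are included. Assumption 2 follows from the hypotheses of Rao et al., and it holds automatically for one-sample targets (Appendix A.1).

## 3 Exit Risk and the Upper Envelope

In this section we show that the joint critic penalizes exits from the kernel whatever the safety critic reports about them. This replaces negative certification. The idea is an exact penalty, as in Massiani et al. (2023).

**Definition 1 (Exit risk).** Let $\rho\ge0$ be the unique solution of the $\gamma$-contractive equation
$$\rho(x)=(1-\gamma)g^-(s)+\gamma\max\Big\{g^-(s),\ \sum_{s'}P(s'|x)\bar\rho(s')\Big\},\qquad \bar\rho(s):=\min_a\max_d\rho(s,a,d).$$
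The *exit risk* is
$$\sigma:=\min\{\max_d\rho(s,a,d):s\in\Omega,\ a\notin\mathcal A^\Omega(s)\}.$$
Let $\Delta$ be the least gap between distinct values of $\rho$. Empty minima equal $\infty$. Neither constant depends on $r$ or $K$.

**Lemma 1 (Upper envelope).** We have $\rho=0$ on $\mathcal I$ and $0<\Delta\le\sigma$. Almost surely the iterates are bounded, and for every $x$,
$$\limsup_nY_n(x)\le h(s),\qquad\limsup_nQ_n(x)\le\overline V-K\rho(x).$$
(Proof in Appendix A.2.)

The remaining danger is that the critic of an unsafe policy drags the values of *safe* actions down just as far. We measure this by
$$\ell:=\liminf_n\min_{x\in\mathcal I}Q_n(x).$$

**Proposition 1 (Lock-in).** Almost surely:

1. If $\ell>\overline V-K\sigma$, then $\mu_n$ is safe for all large $n$.
2. If $\mu_n$ is safe for all large $n$, then $\liminf_nY_n\ge K\delta$ on $\mathcal I$. If also $K\delta\ge R+\overline V$, then $Q_n|_{\mathcal I}\to Q^*_\Omega$ and $\mu_n$ is optimal for all large $n$.

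(Proof in Appendix A.2.)

At unit scale, the safety value of a safe policy at $s\in\Omega$ lies between $\delta$ and $g(s)$. So $\delta$ equals the constant $\delta_\Omega$ of Rao et al., and $K\delta\ge R+\overline V$ is their condition $K\ge K^*$. Part 2 therefore already gives the conclusion of their theorem on $\mathcal I$. The main work is to bound $\ell$.

## 4 Lower Bounds on Kernel-Preserving Actions

We now bound $\ell$ from below by a constant independent of $K$. Each regime needs a different argument.

### 4.1 Fast Safety Critic: A Mixed Bellman Residual

We say that *failures do not deepen* if $g(s')\ge g(s)$ whenever $s\in\mathcal F$ and $s'$ is reachable from $s$. This holds when failure is terminal. It can always be arranged by setting $g=-1$ on $\mathcal F$, which changes none of $\mathcal F$, $\Omega$, $\delta$ and $Q^*_\Omega$.

**Regime (R1).** Updates are synchronous and use Bellman targets. The steps are deterministic, with $0<\alpha_n\le\beta_n$, and both $\alpha_n$ and $\epsilon_n:=\alpha_n/\beta_n$ are eventually monotone. Failures do not deepen.

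This includes the two-timescale case $\epsilon_n\downarrow0$.

**Proposition 2 (Synchronous lower bound).** Let $c:=\gamma\max_{s\notin\mathcal F}(R+\overline V-h(s))^+$, so that $c\le\overline V$. In (R1), $\ell\ge-c/(1-\gamma)$ almost surely. (Proof in Appendix A.3.)

Tsitsiklis (2002) analyzes optimistic policy iteration by tracking a one-sided Bellman residual, and we follow that idea with two changes. Since the critic lags behind the policy, we track
$$\Psi_n:=U_n-(1-\epsilon_n)Q_n-\epsilon_nT_n,\tag{2}$$
where $U_n$ is the untruncated target. The weight $\epsilon_n$ makes the critic's lag cancel from the drift. Since a maximin is not convex, we also need a discrete chain rule that tolerates rapid switching of the greedy policy.

### 4.2 Slow Safety Critic: Comparing the Two Tables

**Regime (R2).** $\beta_n(x)\le\alpha_n(x)$ for all $n$ and $x$. Either kind of target may be used.

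**Proposition 3 (Asynchronous lower bound).** In (R2), almost surely $\limsup_n(Q_n-\gamma Y_n)\le\overline V$ at every triple, and $\ell\ge-\gamma\overline V/(1-\gamma)$. (Proof in Appendix A.4.)

The reason is that both tables bootstrap from the same greedy triple. Their difference can therefore be bounded regardless of how the policy moves.

### 4.3 Deterministic Dynamics: Arbitrary Step-Size Ratios

**Regime (R3).** Every triple has a single successor. The two kinds of targets then coincide.

**Proposition 4 (Deterministic lower bound).** In (R3), if $K(1-\gamma)\Delta>\overline V$, then $\ell\ge0$ almost surely. (Proof in Appendix A.5.)

## 5 Global Convergence to Optimal Safety-Constrained Performance

We can now combine the upper and lower bounds.

**Theorem 1 (Global convergence).** Suppose that (R1), (R2) or (R3) holds and that
$$K>K_0:=\frac{(2-\gamma)R}{(1-\gamma)^2\,\sigma},$$
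with $\Delta$ in place of $\sigma$ in (R3). Then, for every initialization, almost surely:

1. The iterates are bounded, and $\mu_n$ is safe for all large $n$.
2. For $s\in\Omega$ and $a\notin\mathcal A^\Omega(s)$, we have $\limsup_n\min_dQ_n(s,a,d)\le\overline V-K\sigma<0$.
3. If also $K\delta\ge R+\overline V$, then $Q_n|_{\mathcal I}\to Q^*_\Omega$, and $\mu_n$ is optimal for all large $n$.

(Proof in Appendix A.6.)

Parts 2 and 3 give the conclusion $\mathrm{dist}(Q_n,\mathcal Q^*)\to0$ of Rao et al., with their separation constant $\kappa=K\sigma-\overline V$ and with $\hat d(s,a)$ chosen to maximize $\rho(s,a,\cdot)$. Part 1 holds even when $\delta=0$.

**Remark 1 (The threshold).** In (R1), if $Kg\ge R+\overline V$ on all of $\mathcal F^c$, the theorem holds with $K_0=\overline V/\sigma$. No smaller constant multiple of $\overline V/\sigma$ suffices. (Proof in Appendix A.6.)

The constants $\sigma$, $\Delta$ and $\delta$ are unknown to the learner. A slowly growing scale makes them unnecessary.

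**Corollary 1 (No tuning).** Let $\delta>0$. Use synchronous steps $\alpha_n=(n+1)^{-p_1}$ and $\beta_n=(n+1)^{-p_2}$ with $p_1,p_2\in(\frac12,1]$, and use the scale $K_n=\log(n+3)$ at time $n$. In place of Assumption 2, let the noise be a martingale difference with conditional variance $O(K_n^2)$, as it is for one-sample targets. In each of (R1)–(R3), almost surely $Q_n|_{\mathcal I}\to Q^*_\Omega$, and $\mu_n$ is safe and optimal for all large $n$. (Proof in Appendix A.6.)

## 6 A Fast Critic Can Fail Asynchronously

Regime (R1) restricts the schedule, (R2) restricts the step-size ratio, and (R3) restricts the dynamics. This section shows that these restrictions cannot all be dropped.

Consider states $0,1,2$ with $g=1$ and an absorbing state $\dagger$ with $g=-1$. There is no disturbance, and $r=0$. A safe triple $e_i$ moves from $i$ to $i+1\pmod 3$. At state $0$, a second triple $z$ moves to $1$ or $\dagger$ with probability $\frac12$ each. At the other states, the second action duplicates the first. Here $Q^*_\Omega=0$, and with $R=0$ every $K>0$ meets the thresholds of Theorem 1.

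Under a safe policy, the safety value of $z$ is $(1-\gamma)K>0$. So negative certification fails in this problem, although Theorem 1 covers it in (R1) and (R2).

**Theorem 2 (Sharpness of the ratio).** For every $\lambda>1$ there is a discount $\gamma$ with the following property. Let $\bar\alpha_j,\bar\beta_j\in(0,1]$ be nonsummable and square-summable, with $\bar\beta_j\ge\lambda\bar\alpha_j$ for large $j$. Let $K,p>0$. Then there are an index $j_0$, an initialization, and a deterministic schedule such that:

1. Every triple is updated infinitely often, and its $j$-th update uses the steps $(\bar\alpha_{j_0+j},\bar\beta_{j_0+j})$.
2. The controller chooses $z$ infinitely often, and $\ell\le-K/2$.

Part 2 holds surely for noiseless Bellman targets, and with probability at least $1-p$ for one-sample targets. (Proof in Appendix A.7.)

The use of a ring follows Williams and Baird (1993). Here a block of pessimistic values travels around the ring, and the fast critic restores on each lap what discounting removes. The theorem does not contradict the asynchronous extension of Rao et al., which is local.

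## 7 Conclusion and Limitations

We have shown that the coupled recursion finds a safe and optimal controller from any initialization in three broad regimes. Timescale separation is not needed for this. Under asynchronous updates it can destroy a guarantee that equal step sizes provide.

**Limitations.** First, we do not know whether the synchronous fast-critic result extends to deepening failures, irregular step sizes, or one-sample targets in stochastic environments. In those cases, Proposition 1 gives only a conditional guarantee. Second, the general threshold $K_0$ exceeds $\overline V/\sigma$ by a factor of order $1/(1-\gamma)$, and possibly by more in (R3). It may be larger than the threshold of the local theorem. Finally, the results are tabular and asymptotic, and they do not ensure safety during exploration.

## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
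- D. P. Bertsekas and H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 37(1):66–94, 2012.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188:19–51, 2021.
- A. Castellano, H. Min, J. A. Bazerque, and E. Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748, 2021.
- Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin. Bridging Hamilton-Jacobi safety analysis and reinforcement learning. *ICRA*, 2019.
- J. Lee, S. Sedwards, and K. Czarnecki. Recursive constraints to prevent instability in constrained reinforcement learning. arXiv:2201.07958, 2022.
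- Z. Li, C. Hu, Y. Wang, Y. Yang, and S. E. Li. Safe reinforcement learning with dual robustness. arXiv:2309.06835, 2023.
- P.-F. Massiani, S. Heim, F. Solowjow, and S. Trimpe. Safe value functions. *IEEE Transactions on Automatic Control*, 2023. arXiv:2105.12204.
- O. Oliviers and G. Vinnicombe. Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.
- N. A. Rao, R. Karegoudra Jayanth, B. Eysenbach, and J. F. Fisac. A unified Bellman operator for safety-critical reinforcement learning. arXiv:2610.12420, 2026.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.
- J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.
- R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University, 1993.

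## A Proofs of Theoretical Results

### A.1 Averaging and Boundedness (Sec. 2.2)

We compare iterates with their targets coordinate by coordinate, in the manner of Tsitsiklis (1994).

**Lemma 2 (Averaging).** Let $\theta_n\in[0,1]$ satisfy $\theta_n\to0$ and $\sum\theta_n=\infty$. Let $(t_n)$ be bounded, let $\sum\zeta_n$ converge, and let
$$u_{n+1}=u_n+\theta_n(t_n-u_n)+\zeta_n.$$
Then
$$\liminf u_n\ge\liminf\max\{u_n,t_n\}\ge\liminf t_n,\qquad\limsup u_n\le\limsup t_n.$$
The last bound also holds if the recursion holds only with "$\le$".

*Proof.* Adding $\sum_{i\ge n}\zeta_i$ to both $u_n$ and $t_n$ reduces to $\zeta=0$. Then $u_n$ is bounded and its increments tend to zero.

Take $b<b'<\liminf\max\{u_n,t_n\}$. For large $n$, $u_n<b$ forces $t_n>b'$, and hence $u_{n+1}-u_n\ge\theta_n(b'-b)$. So $u_n$ cannot stay below $b$, and afterwards it undershoots $b$ by at most one increment. Thus $\liminf u_n\ge b$.

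The upper bound follows by changing signs. The version with "$\le$" follows by comparison with the equality recursion. ∎

The series $\sum_n\alpha_n(x)M_{n+1}$ and $\sum_n\beta_n(x)M_{n+1}$ converge almost surely, because their conditional variances are summable. We work on such a path. The backups satisfy
$$|\mathsf s(x,w)|\le\|h\|+\gamma|w|,\qquad|\mathsf t(x,u,y)|\le\|h\|+R+\gamma\max\{|u|,|y|\}.\tag{3}$$
Add to each coordinate of $(Y_n,Q_n)$ the tail of its noise series, and let $W_n$ be the norm of the shifted pair. Each shifted coordinate moves to a convex combination of its old value and a number of modulus at most $C+\gamma W_n$, where $C$ is finite and depends on the path. Hence $W_n\le\max\{W_0,C/(1-\gamma)\}$.

The iterates are therefore bounded, their increments tend to zero, and Lemma 2 applies to every coordinate of (1). Below we use it without further mention to pass from bounds on targets to bounds on iterates.

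For one-sample targets, (3) applies directly to the sampled backups. The iterates and the noise are then surely bounded, which verifies Assumption 2.

### A.2 Exit Risk and the Upper Envelope (Sec. 3)

**Proof of Lemma 1.**

1. Value iteration for $\rho$, started at zero, stays zero on $\mathcal I$. So $\rho=0$ there. Conversely, if $\bar\rho(s)=0$, then $g(s)\ge0$ and some action keeps all successors in $\{\bar\rho=0\}$. By maximality, $\{\bar\rho=0\}\subseteq\Omega$. An action that is not kernel-preserving thus reaches $\{\bar\rho>0\}$ with positive probability under some disturbance, which gives $\sigma>0$. If $\sigma$ is finite, then both $0$ and $\sigma$ are values of $\rho$, so $\Delta\le\sigma$.

2. Boundedness was shown in A.1. Since $S_n\le h$, we have $\limsup Y_n\le h$.

3. Let $e:=\max_x(\limsup_nQ_n(x)-\overline V+K\rho(x))^+$, and write $P\bar\rho:=\sum_{s'}P(s'|x)\bar\rho(s')$. Then
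$$\limsup_n P_nQ_n(x)\le\overline V+e-KP\bar\rho.$$
By Jensen's inequality, $T_n(x)\le\mathsf t(x,P_nQ_n(x),Y_n(x))$ for both kinds of targets. If $s\notin\mathcal F$, this gives
$$\limsup T_n(x)\le R+\gamma(\overline V+e-KP\bar\rho)=\overline V-K\rho(x)+\gamma e.$$
If $s\in\mathcal F$, then $m=h=-Kg^-$, and
$$\limsup T_n(x)\le-(1-\gamma)Kg^-+\gamma\min\{R+\overline V+e-KP\bar\rho,\ -Kg^-\}.$$
This is again at most $\overline V-K\rho(x)+\gamma e$, because $\gamma(R+\overline V)\le\overline V$. Hence $e\le\gamma e$, so $e=0$. ∎

**Proof of Proposition 1.**

1. At $s\in\Omega$, a kernel-preserving action has $\liminf\min_dQ_n\ge\ell$. By Lemma 1, every other action has $\limsup\min_dQ_n\le\overline V-K\sigma$. This proves part 1.

2. Suppose $\mu_n$ is eventually safe. For $x\in\mathcal I$, the greedy triples at its successors then lie in $\mathcal I$. So $y:=\liminf\min_{\mathcal I}Y_n$ satisfies $y\ge(1-\gamma)K\delta+\gamma\min\{K\delta,y\}$, which forces $y\ge K\delta$.

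3. Let $K\delta\ge R+\overline V$. On $\mathcal I$ we have $m=r$ and
$$r(x)+V_n(s')\le R+\overline V+o(1)\le Y_n(x)+o(1).$$
Therefore $T_n|_{\mathcal I}=\mathcal T_\Omega[Q_n|_{\mathcal I}]+o(1)$.

4. By contraction, $e:=\limsup\|Q_n|_{\mathcal I}-Q^*_\Omega\|$ satisfies $e\le\gamma e$, so $e=0$. There are finitely many suboptimal safe actions, and each has a positive gap. They are eventually never chosen. ∎

### A.3 Fast Safety Critic (Sec. 4.1)

The next lemma is a quantitative form of the chain rule for nonsmooth functions along curves (cf. Bolte and Pauwels, 2021). Its error does not depend on the number of steps.

**Lemma 3 (Discrete chain rule).** Let $f(q):=\max_a\min_dq(a,d)$ on $\mathbb R^N$. Let $0=t_0<\dots<t_k$ and $q_0,\dots,q_k,w\in\mathbb R^N$. Suppose that $\|q_j-q_0-tw\|\le\eta$ for all $j<k$ and $t\in[t_j,t_{j+1})$, and also for $(j,t)=(k,t_k)$. If $\iota_j$ is any coordinate with $q_j(\iota_j)=f(q_j)$, then
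$$\Big|f(q_k)-f(q_0)-\sum_{j<k}(t_{j+1}-t_j)\,w(\iota_j)\Big|\le(4N^2+1)\eta.$$

*Proof.* Consider the $N$ lines $l_\iota(t):=q_0(\iota)+tw(\iota)$. The function $\varphi(t):=f(q_0+tw)$ is continuous. Outside finitely many times, it agrees locally with one of the lines, say $l_{\jmath(t)}$.

Put $\iota(t):=\iota_j$ on $[t_j,t_{j+1})$. Since $f$ is 1-Lipschitz, $|l_{\iota(t)}(t)-l_{\jmath(t)}(t)|\le2\eta$. Two lines with different slopes are within $2\eta$ of each other for a time of at most $4\eta/|w(\iota)-w(\jmath)|$. Summing over pairs of lines gives
$$\int_0^{t_k}|w(\iota(t))-\varphi'(t)|\,dt\le4N^2\eta.$$
Finally, $|f(q_k)-\varphi(t_k)|\le\eta$. ∎

**Proof of Proposition 2.** Discarding finitely many steps, assume that $\alpha_n$ is nonincreasing and $\epsilon_n$ is monotone. Define
$$U_n:=(1-\gamma)m+\gamma r+\gamma P_nQ_n,\qquad Z_n:=(1-\gamma)m+\gamma Y_n,\qquad v_n:=T_n-Q_n.$$
Then $T_n=\min\{U_n,Z_n\}$, and the residual (2) satisfies
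$$\Psi_n=(U_n-T_n)+(1-\epsilon_n)v_n=\max\{\Psi^U_n,\Psi^Z_n\},\tag{4}$$
where
$$\Psi_n^U:=(1-\epsilon_n)(U_n-Q_n),\qquad\Psi_n^Z:=U_n-(1-\epsilon_n)Q_n-\epsilon_nZ_n.$$
Let $\Phi_n:=\max_{x:\,s\notin\mathcal F}(\Psi_n(x)-c)^+$. All these quantities are continuous functions of $(Y_n,Q_n,\epsilon_n)$, so their increments tend to zero. We show that $\Phi_n\to0$.

**Step 1: Failure states settle.** Fix $s\in\mathcal F$. The set consisting of $s$ and the states reachable from it is closed under transitions, and $h,m\ge h(s)$ on it. Let $y$ and $q$ be the lower limits of the minima of $Y_n$ and $Q_n$ over its triples. Then
$$y\ge(1-\gamma)h(s)+\gamma\min\{h(s),y\},\qquad q\ge(1-\gamma)h(s)+\gamma\min\{q,y\}.$$
So $y,q\ge h(s)$. With Lemma 1, at every triple of $s$ we get $Y_n\to h(s)$, then $T_n\to h(s)$, and then $Q_n\to h(s)$. Thus $v_n\to0$ at failure states.

**Step 2: A one-step bound.** At every triple, $T_n\le\overline V+o(1)$ and $T_n\le(1-\gamma)R+\gamma Y_n$. Also $S_n=\min\{h,(1-\gamma)h+\gamma P_nY_n\}$. Since $(2-\gamma)R=(1-\gamma)(R+\overline V)$, it follows that
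$$r+P_nT_n-S_n\le\max\{R+\overline V-h,\ (1-\gamma)(R+\overline V-h)\}+o(1).$$
Hence, outside $\mathcal F$,
$$\gamma(r+P_nT_n-S_n)\le c+o(1).\tag{5}$$

**Step 3: Increments over a block.** Fix $k\ge1$. Sums over $i$ run over $n\le i<n+k$. Put
$$L_n:=\sum_i\alpha_i,\qquad N_n:=\max_{1\le j\le k}\Big\|\sum_{i<n+j}\alpha_iM_{i+1}\Big\|_2,\qquad E_n:=\alpha_n+N_n+|\epsilon_{n+k}-\epsilon_n|.$$
Write $\approx$ for equality up to an error of at most $CE_n+o(L_n)$. Here $C$ depends on the path but not on $n$ or $k$, and $o(\cdot)$ refers to $n\to\infty$ with $k$ fixed.

Within the block, $v_i=v_n+o(1)$. Apply Lemma 3 at each state $s'$, with $q_j=Q_{n+j}(s',\cdot,\cdot)$, $w=v_n(s',\cdot,\cdot)$ and time increments $\alpha_{n+j}$. Its hypothesis holds with $\eta=\alpha_n\|v_n\|+N_n+o(L_n)$. Averaging over $s'$ gives
$$U_{n+k}-U_n\approx\gamma\sum_i\alpha_iP_iv_i.$$
By (1), the identity $\epsilon_i\beta_i=\alpha_i$, and the monotonicity of $\epsilon_i$,
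$$Q_{n+k}-Q_n\approx\sum_i\alpha_iv_i,\qquad\epsilon_{n+k}Z_{n+k}-\epsilon_nZ_n\approx\gamma\sum_i\alpha_i(S_i-Y_i).$$
Consequently $\Psi^U_{n+k}-\Psi^U_n\approx\sum_i\alpha_iG^U_i$ and $\Psi^Z_{n+k}-\Psi^Z_n\approx\sum_i\alpha_iG^Z_i$, where
$$\begin{aligned}G_i^U&:=(1-\epsilon_i)(\gamma P_iv_i-v_i),\\ G_i^Z&:=\gamma P_iv_i-(1-\epsilon_i)v_i-\gamma(S_i-Y_i)\\&\phantom{:}=\gamma(r+P_iT_i-S_i)+(Z_i-T_i)-\Psi_i.\end{aligned}$$
The last equality uses (4) and the definitions of $U_i$ and $Z_i$.

**Step 4: Contraction over a block.** Suppose $\Phi_{n+k}>0$, and choose a triple $x$ outside $\mathcal F$ with $\Psi_{n+k}(x)=c+\Phi_{n+k}$. Throughout the block, $\Psi_i(x)=c+\Phi_n+o(1)$. There are two cases.

*Case $T_{n+k}(x)=U_{n+k}(x)$.* Here $\Psi_{n+k}(x)=\Psi^U_{n+k}(x)$, and $U_i(x)-T_i(x)=o(1)$ in the block. By (4), $(1-\epsilon_i)v_i(x)=c+\Phi_n+o(1)$. At every triple, (4) and Step 1 give $(1-\epsilon_i)v_i\le c+\Phi_n+o(1)$. Hence $G^U_i(x)\le-(1-\gamma)\Phi_n+o(1)$.

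*Case $T_{n+k}(x)=Z_{n+k}(x)$.* Here $\Psi_{n+k}(x)=\Psi^Z_{n+k}(x)$, and $Z_i(x)-T_i(x)=o(1)$ in the block. By (5), $G_i^Z(x)\le-\Phi_n+o(1)$.

Both $\Psi_n^U(x)$ and $\Psi_n^Z(x)$ are at most $c+\Phi_n$. So in either case,
$$\Phi_{n+k}\le\Phi_n-(1-\gamma)L_n\Phi_n+CE_n+o(L_n).\tag{6}$$
For large $n$, this also holds trivially when $\Phi_{n+k}=0$.

**Step 5: Summing the errors.** For an integer $b$, replace $M_{i+1}$ by zero whenever $\mathbb E[\|M_{i+1}\|_2^2|\mathcal H_i]>b$. On almost every path this changes nothing for some $b$. It therefore suffices to estimate $N_n$ for the modified sequence.

Doob's inequality gives $\mathbb E[N_n^2|\mathcal H_n]\le4bk\alpha_n^2$. Thus $\mathbb E[N_n|\mathcal H_n]\le2\sqrt{bk}\,\alpha_n$, and the $L^2$-bounded martingale $\sum_j(N_{jk}-\mathbb E[N_{jk}|\mathcal H_{jk}])$ converges almost surely.

Monotonicity gives $\alpha_n\le L_n/k+(\alpha_n-\alpha_{n+k})$. Along $n=jk$ we conclude that
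$$E_n\le\frac{1+2\sqrt{bk}}{k}\,L_n+\zeta_j,\qquad\text{with }\sum_j\zeta_j\text{ convergent}.$$
Lemma 2, applied to (6), now yields
$$\limsup_j\Phi_{jk}\le\frac{C(1+2\sqrt{bk})}{(1-\gamma)k}.$$
The increments of $\Phi_n$ vanish, so the same bound holds for $\limsup_n\Phi_n$. Letting $k\to\infty$ gives $\Phi_n\to0$.

**Step 6: The lower bound.** For $x\in\mathcal I$, all successors lie in $\Omega$ and $m,r\ge0$. So $U_n(x)\ge\gamma\min_{\mathcal I}Q_n$. By (2) and Step 5,
$$\max\{Q_n(x),T_n(x)\}\ge U_n(x)-\Psi_n(x)\ge\gamma\ell-c-o(1).$$
The first inequality of Lemma 2 gives $\ell\ge\gamma\ell-c$. ∎

### A.4 Slow Safety Critic (Sec. 4.2)

**Proof of Proposition 3.**

1. For all real $u,w,y$,
$$\mathsf t(x,u,y)-\gamma\,\mathsf s(x,w)\le R+\gamma\max\{y-h(s),\ u-\gamma w\}.\tag{7}$$
Indeed, if $w\ge h$, then $\mathsf s=h$ and the left side is at most $(1-\gamma)m+\gamma(y-h)$. If $w<h$, it is at most $(1-\gamma)(m-\gamma h)+\gamma r+\gamma(u-\gamma w)$, and $m-\gamma h\le(1-\gamma)m\le R$.

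2. Let $D_n:=Q_n-\gamma Y_n$. Coordinatewise, put $\lambda_n:=\beta_n/\alpha_n\in[0,1]$, with $0/0:=0$. Then
$$D_{n+1}=D_n+\alpha_n(t_n-D_n)+\alpha_n\xi_{n+1}-\gamma\beta_n\xi^\phi_{n+1},$$
where
$$t_n:=(1-\lambda_n)(T_n-\gamma Y_n)+\lambda_n(T_n-\gamma S_n).$$

3. Let $D^*:=\max_x(\limsup_nD_n(x))^+$. We always have $T_n-\gamma Y_n\le R$. For either kind of target, (7) and Lemma 1 give $\limsup(T_n-\gamma S_n)\le R+\gamma D^*$. Lemma 2 yields $D^*\le R+\gamma D^*$, so $D^*\le\overline V$.

4. We may suppose $\ell<0$. For $s'\in\Omega$ we have $\liminf V_n(s')\ge\ell$, and hence $\liminf\gamma Y_n(x_n(s'))\ge\ell-\overline V$. On $\mathcal I$,
$$\mathsf s(x,w)\ge\min\{0,\gamma w\},\qquad\mathsf t(x,u,y)\ge\gamma\min\{u,y\}.$$
The first inequality gives $\liminf Y_n\ge\ell-\overline V$ on $\mathcal I$. The second then gives $\ell\ge\gamma(\ell-\overline V)$. ∎

### A.5 Deterministic Dynamics (Sec. 4.3)

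**Proof of Proposition 4.** Let $B\ge0$ be the least number such that
$$\liminf_n\min\{Q_n(x),Y_n(x)\}\ge-K\max\{\rho(x),B\}\quad\text{for all }x.$$
Since $\rho=0$ on $\mathcal I$, it suffices to show $B=0$. Suppose $B>0$. By minimality, some $x$ has $\rho(x)<B$ and lower limit exactly $-KB$. Let $s'$ be its successor.

1. An action attaining $\bar\rho(s')$ shows that $\liminf V_n(s')\ge-K\max\{\bar\rho(s'),B\}$. By Lemma 1, every triple $x'$ that is greedy at $s'$ infinitely often therefore satisfies
$$\rho(x')\le\max\{\bar\rho(s'),B\}+\overline V/K.\tag{8}$$

2. Let $B'$ be the maximum of $B$, $\bar\rho(s')$ and these values $\rho(x')$. Both $V_n(s')$ and $Y_n(x_n(s'))$ have lower limit at least $-KB'$. Also $h(s),m(x)\ge-Kg^-(s)$ and $g^-(s)\le\rho(x)<B'$. So first $Y_n(x)$, and then $Q_n(x)$, has lower limit at least $-K[(1-\gamma)g^-(s)+\gamma B']$. Hence
$$B\le(1-\gamma)g^-(s)+\gamma B'.\tag{9}$$

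3. Since $g^-(s)<B$, (9) forces $B'>B$. It also forces $B'>\bar\rho(s')$, since otherwise its right side would be at most $\rho(x)<B$. So $B'=\rho(x')$ for one of the triples in (8).

4. This value of $\rho$ exceeds both $\bar\rho(s')$ and $\rho(x)$, and hence exceeds them by at least $\Delta$. Then (9) gives $B\le B'-(1-\gamma)\Delta$. Thus
$$\rho(x')\ge\max\{\bar\rho(s'),B\}+(1-\gamma)\Delta,$$
which contradicts (8). ∎

### A.6 Global Convergence (Sec. 5)

**Proof of Theorem 1.** In (R1) and (R2), Propositions 2 and 3 give $\ell\ge-\overline V/(1-\gamma)$. The condition $K>K_0$ says exactly that this bound exceeds $\overline V-K\sigma$.

In (R3), $K>K_0$ implies $K(1-\gamma)\Delta>\overline V$. Proposition 4 then gives $\ell\ge0>\overline V-K\sigma$.

All claims now follow from Lemma 1 and Proposition 1. ∎

**Proof of Remark 1.** The hypothesis gives $c=0$, so $\ell\ge0$ and $K>\overline V/\sigma$ suffices.

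For sharpness, take margins $g=\pm1$ and a safe start state with two actions. One is a self-loop with reward $0$. The other pays $R$ and leads to absorbing failure with probability $p<\frac12$. Otherwise it leads to an absorbing safe state with reward $R$. Here $\sigma=\gamma p$.

Let $R+\overline V\le K<(1-\sigma)\overline V/\sigma$, and suppose that $\mu_n$ is eventually safe. By Proposition 1 and Step 1 of A.3, the value of the self-loop tends to $0$, while that of the risky action tends to
$$\min\{(1-\sigma)\overline V-\sigma K,\ (1-\gamma)R+\gamma K(1-2\sigma)\}>0.$$
This contradicts eventual safety. Letting $p\to0$ proves the claim. ∎

**Proof of Corollary 1.**

1. Since $\sum(\alpha_n^2+\beta_n^2)K_n^2<\infty$, the noise series converge. As $K_n$ increases, the induction in A.1 gives $\|(Y_n,Q_n)\|=O(K_n)$. For one-sample targets this bound holds surely by (3), which verifies the stated variance condition.

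2. We have $(K_{n+1}-K_n)/K_n=o(1/n)$ and $r/K_n\to0$. So $(Y_n/K_n,Q_n/K_n)$ obeys (1) with $K=1$ and $r=0$, with noise satisfying Assumption 2. Its greedy policies are unchanged.

3. For this rescaled recursion we may take $R=0$, so $K_0=0$. By Theorem 1, $\mu_n$ is eventually safe. By Proposition 1, $\liminf Y_n/K_n\ge\delta$ on $\mathcal I$. Hence $Y_n\to\infty$ there.

4. For large $n$, on $\mathcal I$ we have $m=r$ and $|T_n|\le R+\gamma\|Q_n|_{\mathcal I}\|$. The argument of A.1 shows that $Q_n|_{\mathcal I}$ is bounded. So eventually $T_n|_{\mathcal I}=\mathcal T_\Omega[Q_n|_{\mathcal I}]$, and the last step in the proof of Proposition 1 applies. ∎

### A.7 A Fast Critic Can Fail Asynchronously (Sec. 6)

**Proof of Theorem 2.** Since $\lambda>1$, we can choose $\theta\in(0,1/50)$ with $2(25\theta)^\lambda\le\theta/4$. Set
$$\omega:=\theta/48,\qquad\gamma:=1-\omega,\qquad\eta:=\omega/4.$$

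**Step 1: Normalization.** Put $q:=-Q/K$ and $y:=-Y/K$, so that the controller minimizes $q$. Initialize $(q,y)=(1,1)$ at $e_1$ and at $\dagger$, and $(q,y)=(0,0)$ at $e_0,e_2,z$. Duplicate actions are initialized and updated together. The ranges $q\in[0,1]$ and $y\in[-1,1]$ are preserved, and the values at $\dagger$ never change.

Let $(q',y')$ be the values of the greedy triple at the next ring state. At $e_i$, the targets for $y$ and $q$ are
$$-\omega+\gamma y'\qquad\text{and}\qquad\gamma\max\{q',y(e_i)\}.$$
At $z$, the mean target for $y$ is $-\omega+\gamma(1+y')/2$. The mean target for $q$ is $\gamma\max\{(1+q')/2,\,y(z)\}$ in the Bellman case, and $\gamma(1+\max\{q',y(z)\})/2$ in the one-sample case. Both lie between $\gamma/2$ and $(1+\max\{q',y(z)\})/2$.

**Step 2: Noise.** Choose $j_0$ so that $\bar\alpha_j\le1/25$ and $\bar\beta_j\ge\lambda\bar\alpha_j$ for $j\ge j_0$. Only the updates of $z$ are noisy, and their noise is bounded. By Doob's inequality we may increase $j_0$ so that, with probability at least $1-p$, every sum of consecutive step-weighted noise terms in either table has modulus at most $\eta/8$.

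We work on this event. Unrolling a run of updates multiplies these terms by nondecreasing weights in $[0,1]$. By summation by parts, noise contributes at most $\eta/8$ to any run.

**Step 3: Runs.** A *run* updates one triple repeatedly, so $(q',y')$ stays fixed during it.

A *long run* consists of two stretches, each with $\prod(1-\bar\alpha_j)\le\eta/8$. Let $y^*$ be the mean target for $y$, and let $q^*$ be the mean target for $q$ evaluated at $y=y^*$. Throughout the second stretch, $|y-y^*|\le3\eta/8$. So the run ends with $|y-y^*|\le\eta$ and $|q-q^*|\le\eta$.

A *short run* stops as soon as $\prod(1-\bar\alpha_j)\le25\theta$. This product is then at least $24\theta$. By Bernoulli's inequality, $\prod(1-\bar\beta_j)\le(25\theta)^\lambda$.

Call a state *low* if its greedy triple has $q,y\le1/4$. Call it *$u$-high* if its greedy triple has $y\ge1-u$. Step 1 gives four facts.

- **(a)** If the next state is low, a long run on $e_i$ ends with $q,y\le\gamma/4+\eta=1/4$.
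- **(b)** If the next state is $u$-high, then $y^*\ge1-u-2\omega$ and $q^*\ge y^*-\omega$ at $e_i$. A long run on $e_i$ ends with $q,y\ge1-u-4\omega$.
- **(c)** If state $1$ is low, then $y^*\le5/8$ and $\gamma/2\le q^*\le13/16$ at $z$. A long run on $z$ ends with $1/4<q(z)\le7/8$.
- **(d)** Suppose state $1$ is $\theta$-high and $q(z)\le7/8$. The target for $q(z)$ never exceeds $1$, and $1-y^*\le\theta/2+2\omega$. So a short run on $z$ ends with
$$1-q(z)\ge24\theta/8-\eta>2\theta,$$
$$1-y(z)\le\theta/2+2\omega+2(25\theta)^\lambda+\eta\le3\theta/4+3\omega.$$

**Step 4: The cycle.** Initially state $1$ is $\theta$-high, state $2$ is low, and $q(z)\le7/8$. Perform the following round.

1. Make a long run on $e_0$ and a short run on $z$. By (b) and (d), $q(e_0)\ge1-\theta-4\omega>1-2\theta>q(z)$. So the controller chooses $z$, and state $0$ is $(3\theta/4+3\omega)$-high.
2. Make a long run on $e_1$. By (a), state $1$ becomes low.
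3. Make a long run on $e_2$. By (b), state $2$ becomes $(3\theta/4+7\omega)$-high.
4. Make long runs on $e_0$ and $z$. By (a) and (c), state $0$ becomes low and $q(z)\le7/8$.
5. Make a long run on $e_1$. By (b), state $1$ becomes $(3\theta/4+11\omega)$-high, and hence $\theta$-high.
6. Make long runs on $e_2$ and at $\dagger$. By (a), state $2$ becomes low.

The starting conditions hold again, so the round can be repeated forever. The run lengths depend only on the step sizes, so the schedule is deterministic. In every round, the controller chooses $z$ and $Q(e_0)$ falls below $-K(1-2\theta)\le-K/2$. ∎
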